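# TIME SHARING ON DEMAND: THE CONSISTENCY–ROBUSTNESS TRADE-OFF FOR BLACK-BOX ADVICE IN POLYTOPE SCHEDULING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the scheduling of jobs of unknown size, all available at time zero, whose processing rates must lie in a given packing polytope. This model includes parallel machines, switches and multi-resource clusters. As time passes, the algorithm is shown the allocation chosen by an untrusted advisor. Its *consistency* is its competitive ratio when this advice is optimal, and its *robustness* is its ratio under arbitrary advice. The general method for using such advice is time sharing with a $\rho$-competitive fallback, which at consistency $1+\varepsilon$ guarantees robustness $\rho+\rho/\varepsilon$. Recent work reaches order $1/\sqrt\varepsilon$ on a single machine, by arguments specific to that setting.

We determine the asymptotic trade-off in the worst case over all polytopes. For every monotone subadditive holding cost, sharing time only on demand gives robustness $\rho+2\sqrt{\rho/\varepsilon}$, which is optimal for deterministic algorithms up to a constant factor. For total weighted completion time, the optimal deterministic robustness is $(1+o(1))\sqrt{2/\varepsilon}$. For the weighted $\ell_q$ norm of completion times, with $q\ge1$ fixed, it is $\Theta(\varepsilon^{-\max\{1/(q+1),\,q/(2q+1)\}})$, with or without randomization. The two regimes meet when $q$ is the golden ratio, and at that one value our bounds differ by at most a logarithmic factor. The upper bounds apply to predictions of any kind. The lower bounds use that the advice is revealed online. We do not restrict computation.

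## 1 INTRODUCTION

We consider *polytope scheduling* (Im et al., 2018). At each instant a scheduler assigns processing rates to the jobs, subject to linear packing constraints, and it aims to finish the jobs early. One constraint describes a single machine. Several describe unrelated machines, the ports of a switch, or the processors and memory of a cluster. Throughout, all jobs are available at time zero.

A *non-clairvoyant* scheduler discovers the size of a job only by finishing it. For total completion time on one machine, the best competitive ratio is then two (Motwani et al., 1994). On general polytopes, Proportional Fairness achieves a constant (Im et al., 2018; Jäger et al., 2025). A *learning-augmented* scheduler also receives untrusted guidance. It should be nearly optimal when the guidance is right (*consistency*) and stay competitive when it is wrong (*robustness*).

**The gap beyond one machine.** The general tool for obtaining both is *time sharing* (Kumar et al., 2018; Lindermayr & Megow, 2022). It reserves a fixed share of the capacity for a $\rho$-competitive fallback and gives the rest to the policy that trusts the prediction. At consistency $1+\varepsilon$ it guarantees robustness $\rho+\rho/\varepsilon$, whatever the policy and the polytope.

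On one machine this can be improved quadratically. Anonymous (2026) attains robustness $2+1/\sqrt\varepsilon$ from a predicted order, which matches the order of the lower bound of Wei & Zhang (2020). Li et al. (2026) give near-optimal bounds for each number of jobs. Benomar & Perchet (2026) find the exact deterministic frontier, $\varepsilon^{-1/2}+O(1)$, and Tu et al. (2027) treat weights. These analyses rest on the explicit formula for the single-machine optimum. The sampling method of Benomar et al. (2025) combines more general policies, but it too uses pairwise delays on one machine, and it has an additive loss. None of these results says whether the square root is peculiar to one machine, or whether time sharing can be improved as a general tool.

**We determine the trade-off.** We model the guidance as *advice*: an arbitrary schedule, revealed as time passes. This is all that time sharing uses, and it parallels the advice model for metrical task systems (Antoniadis et al., 2020; Christianson et al., 2023). We prove three pairs of bounds. Each upper bound holds on every polytope, and each lower bound on a suitable one.

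| Objective | Robustness at consistency $1+\varepsilon$ | Lower bound holds against |
|---|---|---|
| Monotone subadditive holding cost, $\rho$-competitive fallback | $\rho+2\sqrt{\rho/\varepsilon}$ (Theorem 7) | deterministic algorithms, up to a constant factor (Proposition 9) |
| Total weighted completion time | $(1+o(1))\sqrt{2/\varepsilon}$ (Theorem 10) | deterministic algorithms, with the same constant (Theorem 11) |
| Weighted $\ell_q$ norm, fixed $q\ne\frac{1+\sqrt5}{2}$ | $O(\varepsilon^{-\max\{1/(q+1),\,q/(2q+1)\}})$ (Theorem 12) | randomized algorithms, up to a constant factor (Theorem 13) |

The first row covers coflows and single-machine precedence constraints. The first two upper bounds degrade linearly with the suboptimality of the advice. The third row shows that the exponent is not monotone in $q$. It falls from $1/2$ to about $0.382$ at the golden ratio, and then climbs back toward $1/2$.

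**Advice suffices.** Anonymous (2026) showed that a scheduler can reach the optimal order without numerical predictions. Our algorithms need not even know a job order in advance, since they look only at what the advisor is doing now. For completion time, allowing arbitrary weights, an arbitrary polytope and online advice together costs a factor $\sqrt2$ over the frontier of Benomar & Perchet (2026), as $\varepsilon\to0$.

**Proof overview.** Let $L$ be the optimum of the *frozen instance*, whose sizes are the amounts of service delivered so far. It certifies that $\mathrm{OPT}\ge L$. We call the fallback only when the cost $a$ spent on the advice is at least $R\cdot L$. Comparing the cost with the frozen optimum is the idea of Benomar & Perchet (2026), in the tradition of threat-based algorithms (El-Yaniv et al., 2001).

The new part is the reason why such calls are cheap. On every polytope, $\sqrt{\mathrm{OPT}}$ satisfies the triangle inequality as a function of the sizes. For optimal advice this gives $a\le2\sqrt{L\cdot\mathrm{OPT}}$. Together with $a\ge RL$, it forces $L\le4\,\mathrm{OPT}/R^2$ at the last call, and the fallback has spent at most $\rho L$ by then. Finer rearrangements of the advice give the sharp constant and the $\ell_q$ exponents. The lower bounds hide which work will be useful later, so that hedging is wasted.

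## 2 PRELIMINARIES

This section defines the model and states the inequality behind all our upper bounds. Complete proofs of all statements are in Appendix A.

**The problem.** The jobs $j\in J$ have sizes $p_j>0$. A *packing polytope* $P\subset\mathbb R^J_{\ge0}$ is a bounded, downward-closed polytope that contains a strictly positive vector. A *schedule* is a measurable map $y:[0,\infty)\to P$. Job $j$ completes at the first time $C_j$ with $\int_0^{C_j}y_j\ge p_j$, and any rate given to it afterwards is wasted. Let $U(t)$ be the set of unfinished jobs.

Until Section 5 the objective is $\int_0^\infty w(U(t))\,dt$. The *holding cost* $w$ is a monotone set function with $w(\emptyset)=0$, $w(\{j\})>0$ and $w(U\cup U')\le w(U)+w(U')$.

**Example 1.** *The additive cost $w(U)=\sum_{j\in U}w_j$ gives the total weighted completion time. If the jobs form weighted groups and $w(U)$ is the weight of the groups that meet $U$, we obtain the total weighted group completion time, which is the objective of coflow scheduling.*

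For a size vector $x\ge0$, let $\mathrm{OPT}(x)$ be the least cost, and put $\mathrm{OPT}=\mathrm{OPT}(p)$. The minimum exists by compactness, because the rates may be averaged between consecutive completions. The function $\mathrm{OPT}(\cdot)$ is monotone and positively homogeneous. For a schedule $Z$ we write $Z_j$ for its completion times.

**Algorithms and advice.** An algorithm knows $P$ and $w$ and observes completions. The *advice* is a piecewise constant schedule, which may depend on $p$ in any way. At time $t$ the algorithm has seen it on $[0,t]$. We write $\mathrm{ADV}$ for its cost and $\eta=\mathrm{ADV}-\mathrm{OPT}$ for its *error*.

Our algorithms consult the advice only as far as they have executed it. A job that the advice has completed by that point is therefore really complete, and its size is known. Hence any deterministic non-clairvoyant policy with piecewise constant rates, driven by any kind of prediction, can be simulated to supply the advice.

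**Consistency and robustness.** An algorithm of cost $\mathrm{ALG}$ is *$c$-consistent* if $\mathrm{ALG}\le c\cdot\mathrm{OPT}$ whenever $\eta=0$. It is *$c$-robust* if this holds for all sizes and all advice. For randomized algorithms we use the expected cost, with sizes and advice fixed in advance.

**A triangle inequality.** The following lemma is the usual time-sharing calculation, applied to two offline schedules.

**Lemma 2 (Triangle inequality).** *For all $x,x'\ge0$,*
$$\sqrt{\mathrm{OPT}(x+x')}\le\sqrt{\mathrm{OPT}(x)}+\sqrt{\mathrm{OPT}(x')}.$$
*For the objective $(\sum_jw_jC_j^q)^{1/q}$ with $q\ge1$, the same holds with exponent $q/(q+1)$ in place of $1/2$. In both cases $\mathrm{OPT}(\cdot)$ is continuous.*

## 3 ON-DEMAND TIME SHARING

Section 3.1 states the algorithm, On-Demand Time Sharing (ODTS). Section 3.2 gives the properties that its analysis uses.

### 3.1 THE ALGORITHM

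An *interleaving* gives a share $\sigma(t)\in[0,1]$ of the capacity to a fallback and the share $1-\sigma(t)$ to the advice. Each of the two has its own clock, which advances at the rate of its share. Let $x(t)$ be the total service delivered by time $t$, capped at $p$. Define
$$a(t)=\int_0^t(1-\sigma(s))\,w(U(s))\,ds,\qquad b(t)=\int_0^t\sigma(s)\,w(U(s))\,ds,\qquad L(t)=\mathrm{OPT}(x(t)).$$
The cost paid so far is $a(t)+b(t)$, and $L(t)\le\mathrm{OPT}$. All three functions are continuous, nondecreasing and known to the algorithm.

> **Algorithm 1: ODTS with parameter $R>0$.** Stop as soon as all jobs are complete.
>
> 1. *Opening.* Let $y^A$ and $y^B$ be the initial rates of the advice and the fallback. Take the least $\lambda\in[0,1]$ with $(1-\lambda)w(J)\le R\cdot\mathrm{OPT}((1-\lambda)y^A+\lambda y^B)$. Use $\sigma=\lambda$ until a job completes or either schedule changes its rates.
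> 2. *Follow.* Use $\sigma=0$ until $a=(R+1)L$.
> 3. *Certify.* Use $\sigma=1$ until $a=RL$. Return to step 2.

The opening serves only to start the process without a unit of time.

### 3.2 SAFE FALLBACKS AND THE INVARIANT

A fallback is *$\rho$-safe* if its rates are piecewise constant and $b(t)\le\rho L(t)$ at all times in every interleaving.

**Lemma 3.** *Every deterministic $\rho$-competitive non-clairvoyant algorithm with piecewise constant rates, simulated on its own clock, is $\rho$-safe.*

For additive $w$, *Proportional Fairness* (PF) chooses $y\in P$ to maximize $\sum_{j\in U(t)}w_j\log y_j$. Inside ODTS we apply it to the jobs that are really unfinished. Its constant competitiveness is known, but we need a more precise statement.

**Lemma 4 (Certificates from PF).** *Let $w$ be additive, and fix a time $t$ in an interleaving with PF. Let $\beta=\int_0^t\sigma$ and $W=w(U(t))$. Let $Z$ be optimal for $x(t)$, and put $H=\sum_jw_j\min\{Z_j,\beta\}$. Then*
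$$H\ge b(t)/8\qquad\text{and}\qquad H\ge W\beta-b(t)/2.$$
*In particular, PF is $8$-safe.*

*Proof idea.* Averaging the optimality conditions of PF over time gives one linear constraint that is valid on $P$. Under it, the unfinished jobs resemble equal jobs on a single machine.

**Lemma 5 (Invariant).** *With a safe fallback, ODTS finishes after finitely many steps. It satisfies $a(t)\le(R+1)L(t)$ at all times, and $a(t)\ge RL(t)$ whenever $\sigma(t)>0$.*

## 4 CONSISTENCY AND ROBUSTNESS

Robustness is immediate from the first half of the invariant. For consistency we show that the second half can hold only while $L$ is small.

### 4.1 THE OPTIMAL ORDER

**Lemma 6 (Good advice certifies itself).** *At every time $t$ of every interleaving,*
$$a(t)+\mathrm{OPT}(p-x(t))\le\mathrm{ADV}\qquad\text{and}\qquad a(t)+L(t)\le\eta+2\sqrt{L(t)\cdot\mathrm{OPT}}.$$

*Proof idea.* The unused part of the advice finishes the remaining work. By Lemma 2, that work cannot be much cheaper than the whole instance unless $L(t)$ is large.

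**Theorem 7 (Optimal order).** *For every packing polytope, every monotone subadditive holding cost and every $\rho$-safe fallback, ODTS satisfies*
$$\mathrm{ALG}\le\min\Big\{(R+1+\rho)\,\mathrm{OPT},\ \ \mathrm{ADV}+\frac{4\rho}{(R+1)^2}\,\mathrm{OPT}+\frac{2\rho}{R+1}\,\eta\Big\}.$$
*For $\varepsilon\in(0,1]$ and $R+1=2\sqrt{\rho/\varepsilon}$, it is $(1+\varepsilon)$-consistent and $(\rho+2\sqrt{\rho/\varepsilon})$-robust.*

When $\rho$ is large, good consistency is therefore almost free. Taking $\varepsilon=\rho^{-1/2}$ gives consistency $1+o(1)$ and robustness $(1+o(1))\rho$.

**Corollary 8.** *Consistency $1+\varepsilon$ is attainable with the following robustness.*

1. *$2+\sqrt{8/\varepsilon}$, for total weighted completion time on one machine with known precedence constraints, given a predicted feasible order.*
2. *$O(\log k+\sqrt{(\log k)/\varepsilon})$, for total weighted group completion time on any packing polytope, with groups of at most $k\ge2$ jobs.*

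**Proposition 9 (Tightness in both parameters).** *For every integer $r\ge1$ and every $\varepsilon\in(0,1]$, there are a packing polytope and a group objective with the following properties. They admit a $\rho$-competitive algorithm for $\rho=12r$, and every deterministic $(1+\varepsilon)$-consistent algorithm with online advice has robustness $\Omega(\rho+\sqrt{\rho/\varepsilon})$.*

*Proof idea.* The advice runs a light job first, without revealing which of two heavy groups comes next. Consistency allows time $O(\varepsilon)$ on the groups, and this certifies only $O(\varepsilon/\rho)$.

### 4.2 THE SHARP CONSTANT

For total weighted completion time, Theorem 7 gives robustness $8+\sqrt{32/\varepsilon}$. The same algorithm is in fact asymptotically optimal.

**Theorem 10 (Sharp upper bound).** *For total weighted completion time on any packing polytope and for $R\ge16$, ODTS with PF is $(R+9)$-robust and satisfies*
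$$\mathrm{ALG}\le\mathrm{ADV}+\frac{2+O(R^{-1/2})}{R^2}\,\mathrm{OPT}+O\Big(\frac\eta R\Big),$$
*with absolute constants. Hence consistency $1+\varepsilon$ is attainable with robustness $(1+O(\varepsilon^{1/4}))\sqrt{2/\varepsilon}$.*

*Proof idea.* Cut the optimal frozen schedule at time $\beta$. PF certifies the cost of the first part and the advice certifies the cost of the second, so the two certificates add. Another rearrangement shows that, under good advice, little of the cost so far belongs to completed jobs. Then $W\beta\approx b$, and Lemma 4 gives $H\ge(1-o(1))b/2$.

**Theorem 11 (Sharp lower bound).** *For total weighted completion time with online advice, every deterministic algorithm that is $(1+\varepsilon)$-consistent on all packing polytopes has worst-case robustness at least $(1-o(1))\sqrt{2/\varepsilon}$ as $\varepsilon\to0$.*

*Proof idea.* Start from the equal jobs of Wei & Zhang (2020), and replace most of them by blocks with one hidden bottleneck. Early service to a block misses the bottleneck, so it saves no time later.

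## 5 NORMS OF COMPLETION TIMES

The objective is now $\|C\|=(\sum_jw_jC_j^q)^{1/q}$, with positive weights and a fixed $q\ge1$. Hidden constants may depend on $q$. Let
$$\varphi=\frac{1+\sqrt5}2,\qquad\theta(q)=\max\Big\{\frac1{q+1},\ \frac q{2q+1}\Big\}.$$
The second term is the larger one exactly when $q>\varphi$.

For $q>1$ we use a variant of ODTS. Let $C$ be the completion times of the advice, and let $x^A(\alpha)$ be its service at clock value $\alpha$, capped at $p$. Call $\alpha$ *critical* if
$$\|\min\{C,\alpha\}\|>R\cdot\mathrm{OPT}(x^A(\alpha)).$$
Both sides are known when the advice clock reaches $\alpha$. While the clock is critical, run the advice and a simulation of PF in the proportion $R:1$. Otherwise run the advice alone.

**Theorem 12 (Upper bound for norms).** *For every fixed $q\ge1$ with $q\neq\varphi$, and on every packing polytope, consistency $1+\varepsilon$ is attainable deterministically with robustness $O(\varepsilon^{-\theta(q)})$. For $q=\varphi$ the bound is $O((\varepsilon^{-1}\log(2/\varepsilon))^{\theta(q)})$.*

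*Proof idea.* Delays are now priced mainly by late jobs, whereas early jobs can make the clock critical. We relate the two by postponing the critical prefix of the advice to a time about $h$ times its length, for each dyadic $h$. The resulting bounds form a geometric series with exponent proportional to $q+1-q^2$, which changes sign at $\varphi$.

**Theorem 13 (Lower bound for norms).** *For every fixed $q\ge1$ and every sufficiently small $\varepsilon>0$, there are weights and a packing polytope on four jobs for which every $(1+\varepsilon)$-consistent algorithm with online advice, even a randomized one, has robustness $\Omega(\varepsilon^{-\theta(q)})$.*

*Proof idea.* Besides a light job and two jobs of unknown order, there is a job with a slow private processor. Its weight is nearly the largest for which optimal advice leaves it there. For $q>\varphi$, this job determines the robustness.

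## 6 CONCLUSION

The square-root trade-off discovered on one machine holds on every packing polytope and for every advisor, because it follows from a triangle inequality for the optimum. For online advice we have found its dependence on the fallback, its constant for weighted completion time, and the exponent that replaces it for each $\ell_q$ norm. Our rearrangements move work earlier in time, so they do not cover release dates. Our algorithms also evaluate an offline optimum, which is NP-hard in general. We leave open whether the constant $\sqrt2$ is attainable efficiently, whether predicted sizes improve it on general polytopes, and whether the logarithm at $q=\varphi$ is necessary.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system.

## A PROOFS

### A.1 SECTIONS 2 AND 3

**Proof of Lemma 2.** Assume $x,x'\ne0$, and let $Z,Z'$ be optimal for them. Run the two together with shares $\lambda$ and $1-\lambda$, which is feasible because $P$ is convex. Job $j$ has received $x_j+x'_j$ by time $\max\{Z_j/\lambda,\ Z'_j/(1-\lambda)\}$.

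By monotonicity and subadditivity of $w$, the holding cost is at most $\mathrm{OPT}(x)/\lambda+\mathrm{OPT}(x')/(1-\lambda)$. For the norm, the $q$-th power of the cost is at most $\mathrm{OPT}(x)^q/\lambda^q+\mathrm{OPT}(x')^q/(1-\lambda)^q$. Choose the shares proportional to $\mathrm{OPT}(x)^{q/(q+1)}$ and $\mathrm{OPT}(x')^{q/(q+1)}$, with $q=1$ for holding costs. This gives both inequalities.

Continuity follows from these inequalities, monotonicity, and $\mathrm{OPT}(z)\le\|z\|_\infty\mathrm{OPT}(\mathbf 1)$. ∎

**Proof of Lemma 3.** Let $\beta$ be the fallback's clock at time $t$. Let $z\le x(t)$ be the service it has delivered, capped at $p$. Form an instance from $z$ by adding $\zeta>0$ to each job that the simulation has not completed. On this instance the fallback behaves as in the simulation until time $\beta$.

Every really unfinished job is unfinished in the simulation, so the fallback pays at least $b(t)$ on this instance. Letting $\zeta\to0$ gives $b(t)\le\rho\,\mathrm{OPT}(z)\le\rho L(t)$. ∎

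**Proof of Lemma 4.** Assume $\beta>0$. Write $W(s)=w(U(s))$, and let $y(s)$ be the PF rates. Their first-order optimality condition is
$$\sum_{j\in U(s)}\frac{w_jz_j}{y_j(s)}\le W(s)\qquad\text{for all }z\in P.$$
Define the *level* $\ell(r)=\int_0^r\sigma(s)/W(s)\,ds$. Fix $r\le t$ with $\ell(r)>0$, and for $j\in U(r)$ put
$$h_j=\int_0^r\frac{\sigma(s)\,w_j}{y_j(s)\,W(s)^2}\,ds .$$
Integrating the optimality condition gives $\sum_{j\in U(r)}h_jz_j\le\ell(r)$ for all $z\in P$. Since $x_j(t)\ge\int_0^r\sigma y_j$, the Cauchy–Schwarz inequality gives $h_jx_j(t)\ge w_j\ell(r)^2$. So the jobs of $U(r)$ that $Z$ completes by time $s$ weigh at most $s/\ell(r)$. If $v(s)$ denotes the weight unfinished in $Z$ at time $s$, then
$$v(s)\ge W(r)-s/\ell(r).\tag{1}$$

For $0<l<\ell(t)$, let $N(l)$ be the unfinished weight when the level first reaches $l$. This function is nonincreasing and at least $W$. A change of variables gives $\beta=\int N(l)\,dl$ and $b(t)=\int N(l)^2\,dl$. In particular, $lN(l)\le\beta$ and $W\ell(t)\le\beta$. Note also that $H=\int_0^\beta v(s)\,ds$.

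For $u>0$, let $l_u$ be the measure of $\{l:N(l)>2u\}$. If $l<l_u$ and $s\le ul$, then $s\le\beta$, and (1) gives $v(s)>u$. Hence
$$H\ge\int_0^\infty u\,l_u\,du=\int\frac{N(l)^2}{8}\,dl=\frac{b(t)}8 .$$
For the second bound, use (1) with $r=t$, and then $W^2\ge2WN(l)-N(l)^2$:
$$H\ge\int_0^{W\ell(t)}\Big(W-\frac s{\ell(t)}\Big)ds=\frac{W^2\ell(t)}2\ge W\beta-\frac{b(t)}2 .$$
Safety follows from $H\le L(t)$. ∎

**Proof of Lemma 5.** Safety implies $\mathrm{OPT}(y^B)>0$. The inequality in the opening is therefore strict at $\lambda=1$, so the least solution exists and is below $1$. During the opening,
$$a(t)=t(1-\lambda)w(J),\qquad L(t)=t\cdot\mathrm{OPT}((1-\lambda)y^A+\lambda y^B).$$
Thus $0<a(t)\le RL(t)$ for $t>0$. If $\lambda>0$, equality holds by minimality and continuity.

Step 2 stops before $a$ exceeds $(R+1)L$. In step 3, $a$ is constant, $L$ is nondecreasing, and the step stops before $RL$ exceeds $a$. This proves both invariants.

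The cost paid never exceeds $(R+1+\rho)\mathrm{OPT}$, so all jobs complete in finite time. Each full execution of step 3 multiplies $L$ by $1+1/R$. Since $0<L\le\mathrm{OPT}$ after the opening, there are finitely many executions. ∎

### A.2 UPPER BOUNDS OF SECTION 4

**Proof of Lemma 6.** Let $\alpha$ be the advice clock at time $t$. At every moment, the real service dominates that of the executed advice. So $a(t)$ is at most the cost of the advice on $[0,\alpha]$. The advice on $[\alpha,\infty)$ is a schedule for $p-x(t)$ whose cost is at most the rest of $\mathrm{ADV}$. This proves the first inequality.

By Lemma 2 and $L(t)\le\mathrm{OPT}$, we have $\mathrm{OPT}(p-x(t))\ge(\sqrt{\mathrm{OPT}}-\sqrt{L(t)})^2$. Substituting gives the second. ∎

**Proof of Theorem 7.** Robustness follows from Lemma 5 and safety.

If the fallback never runs, then $\mathrm{ALG}\le\mathrm{ADV}$. Otherwise let $t=\sup\{s:\sigma(s)>0\}$, and write $a,b,L$ for the values at $t$. No fallback cost arises after $t$, so Lemma 6, applied at the end of the run, gives
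$$\mathrm{ALG}\le\mathrm{ADV}+b.\tag{2}$$
By Lemma 5 and continuity, $a\ge RL$. Lemma 6 then yields
$$(R+1)L\le\eta+2\sqrt{L\cdot\mathrm{OPT}}\le\eta+\frac{(R+1)L}2+\frac{2\,\mathrm{OPT}}{R+1}.$$
Hence $L\le2\eta/(R+1)+4\,\mathrm{OPT}/(R+1)^2$. Now use $b\le\rho L$ in (2). ∎

**Proof of Corollary 8.** (1) Let $w(U)$ be the total weight of the jobs in $U$ and all their successors. This function is monotone and subadditive. On schedules that respect precedence, the holding cost equals $\sum_jw_jC_j$.

For an arbitrary schedule, the holding cost is $\sum_jw_jd_j$, where $d_j$ is the last completion time among $j$ and its predecessors. Sequencing the jobs by $d_j$, with ties in topological order, respects precedence and finishes each $j$ by $d_j$. So the two problems have the same optimum.

Jäger & Warode (2024) give a $2$-competitive non-clairvoyant algorithm for this problem, whose rates change only at completions. Use it as the fallback, and let the advice follow the predicted order. The interleaving respects precedence, because a job completed in either simulation is really complete. Apply Lemma 3 and Theorem 7.

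(2) Use as the fallback the $O(\log k)$-competitive non-clairvoyant algorithm of Lindermayr et al. (2025) for polytope scheduling with groups. ∎

**Proof of Theorem 10.** Robustness follows from Theorem 7 and Lemma 4. Keep $t,a,b,L$ from the proof of Theorem 7, and take $\beta,W,Z,H$ from Lemma 4. Let $Y$ be optimal for $p-x(t)$, and let $T$ be its cost. We have
$$RL\le a,\qquad b\le8a/R,\qquad a+T\le\mathrm{OPT}+\eta,\qquad a\le2\eta+4\,\mathrm{OPT}/R.\tag{3}$$
The last bound follows from Lemma 6, since $a\le\eta+2\sqrt{a\,\mathrm{OPT}/R}\le\eta+a/2+2\,\mathrm{OPT}/R$. Put $b'=b-W\beta\ge0$.

*Step 1: the certificates add.* Run $Z$ for time $\beta$. Then run the rest of $Z$ with share $1/R$, together with $Y$ with share $1-1/R$. This is a schedule for $p$. In its first part, every unfinished job is in $U(t)$ or is unfinished in $Z$. Therefore
$$\mathrm{OPT}\le W\beta+H+R(L-H)+\frac{RT}{R-1}\le b-(R-1)H+\mathrm{OPT}+\eta+\frac{\mathrm{OPT}+\eta}{R-1}.$$
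Lemma 4 says that $H\ge b/2-b'$, and so
$$\frac{R-3}2\,b\le\eta+\frac{\mathrm{OPT}+\eta}{R-1}+(R-1)b'.\tag{4}$$

*Step 2: reduction to completed jobs.* Let $s\le t$. Apply safety and the invariant at the last time up to $s$ at which the fallback ran. This gives $b(s)\le\frac8Ra(s)\le\frac8R\int_0^sW(u)\,du$.

The function $1-W/W(s)$ is nonnegative and nonincreasing on $[0,t)$. It is thus a nonnegative mixture of indicators of initial intervals, and
$$b'=\int_0^t\Big(1-\frac W{W(s)}\Big)\,db(s)\le\frac8R\int_0^t(W(s)-W)\,ds=\frac{8F}R,\tag{5}$$
where $F=a+b-Wt$ is the cost of the jobs completed by time $t$.

*Step 3: completed jobs cost little.* Let $\gamma=R^{-1/2}$. For time $(1+\gamma)t$, run the algorithm's own schedule and $Z$ in the proportion $1:\gamma$. Then run $Y$.

The jobs of $U(t)$ cost at most $(1+\gamma)Wt+T$. Every other job $j$ has $x_j(t)=p_j$, and it completes by time $(1+\gamma)Z_j/\gamma$. Indeed, if $Z_j\le\gamma t$, then $Z$ completes it by that time. Otherwise the algorithm's schedule completes it by $(1+\gamma)t$, which is earlier. Hence
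$$\mathrm{OPT}\le(1+\gamma)Wt+T+(1+1/\gamma)L .$$
Substitute $Wt=a+b-F$ and use (3) and $R\ge16$:
$$F\le\eta+b+\gamma(a+b)+(1+1/\gamma)L\le\eta+\frac{5a}{\sqrt R}\le\frac72\,\eta+\frac{20\,\mathrm{OPT}}{R^{3/2}}.$$

Combining this with (4) and (5) gives
$$b\le\frac2{R-3}\Big(\frac{\mathrm{OPT}}{R-1}+\frac{160\,\mathrm{OPT}}{R^{3/2}}+30\eta\Big).$$
The theorem follows from (2). ∎

### A.3 LOWER BOUNDS OF SECTION 4

The next lemma is used for both Proposition 9 and Theorem 13.

**Lemma 14.** *Let $q\ge1$ and $0<\mu\le1/2$. On one machine, take a light job of size $\mu$ and weight $w_0=q4^q\mu$, and a short and a long job of sizes $1$ and $2$ and weight $1$. Let $\Phi_0$ be the value of $\sum_jw_jC_j^q$ when they run in this order. Suppose that during $[0,\mu]$ a schedule gives time $\tau$ to the long job and withholds time $e$ from all three jobs. Then its value is at least $\Phi_0+q(\tau+e)$.*

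*Proof.* Let $F_1\le F_2$ be the completion times of the short and long jobs, in sorted order. Note that $F_1\ge1$.

If the light job completes by time $1$, then $F_1\ge1+\mu+\tau$ and $F_2\ge3+\mu+e$. The claim follows because $z^q$ has derivative at least $q$ for $z\ge1$.

Otherwise the light job costs at least $w_0$, while $F_1\ge1+\tau$ and $F_2\ge3+e$. The value is then at least $w_0+1+3^q+q(\tau+e)$. This suffices, since $\Phi_0-1-3^q\le w_0\mu^q+2q4^{q-1}\mu\le w_0$. ∎

**Proof of Proposition 9.** We use a makespan adversary in the style of Shmoys et al. (1995).

*The environment.* A cluster has $n_i=4^{r-1-i}$ machines of speed $2^i$, for $0\le i<r$. A *group* has one job per machine. A rate vector for a group is feasible if, for every $k$, any $k$ jobs have total rate at most $f(k)$, the sum of the $k$ largest speeds. The *length* of a group is the least time in which it can be completed.

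There are two groups of weight $1$, and a light job of weight $4\mu$ and maximum rate $1$, where $\mu=\sqrt{\varepsilon/r}$. The capacity is divided among these three in shares that sum to at most $1$.

*A fallback.* Suppose a group of length $s$ has the full capacity and $k$ unfinished jobs, and give each of them rate $f(k)/k$. These rates only grow as jobs complete. The $k$ sizes sum to at most $sf(k)$, so at least half of the jobs finish within time $2s$. The group has fewer than $4^r$ jobs, so it finishes by time $4rs$. Giving each group and the light job a third of the capacity is therefore $12r$-competitive.

*The adversary for a group.* Class $i$ consists of $n_i$ jobs of size $2^is$, so the length is $s$. The classes are assigned in increasing order: class $i$ consists of the first $n_i$ remaining jobs to reach service $2^is$, with ties broken arbitrarily.

When the lower classes are exhausted, each remaining job has service at most $2^{i-1}s$. From then on, the total rate per unit of share is at most $\sum_{k\ge i}n_k2^k\le2n_i2^i$. Completing class $i$ thus takes a further share of at least $s/4$, and completing the group takes at least $rs/4$.

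If all other jobs are negligible, this gives robustness at least $r/4$. That settles the case $\varepsilon>1/208$, so assume $\varepsilon\le1/208$.

*The trade-off.* Give the light job size $\mu$, and let the advice run it first. Put $d=26\varepsilon$, and play the adversary in both groups with $s=8d/r\le1$.

Suppose that the total share received by the groups reaches $d$ by time $\mu/2$. At that moment neither group is complete. Enlarge one unfinished job in each so that the lengths become $1$ and $2$, giving length $2$ to the group with the larger share. Let the advice continue with the short group and then the long one. The groups act as single jobs with these lengths, so Lemma 14 applies with $q=1$. It shows that the advice is optimal, with cost at most $6$, and that the algorithm pays at least $13\varepsilon$ more. This contradicts consistency.

So both groups are unfinished at time $\mu/2$, and $\mathrm{ALG}\ge\mu$. With both lengths equal to $s$, we have $\mathrm{OPT}\le3s+4\mu(2s+\mu)=O(\varepsilon/r)$. The ratio is $\Omega(\sqrt{r/\varepsilon})$. ∎

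**Proof of Theorem 11.** Fix an integer $g\ge3$ and a small $\varepsilon$. Let $n$ be large, and put $m=\lceil n\sqrt{\varepsilon/2}\,\rceil$ and $\omega=1/(2g^2)$.

*The environment.* There are $n$ blocks, each of weight $1$.

- Each of the first $m$ blocks is one *plain* job of size $1$. It has one *mode*, which serves it at rate $1$.
- Each other block is a *gadget*. It has an *anchor* of weight $1/2$ and size $1$, and $g^2$ *satellites* of weight $\omega$. One satellite is *long*, with size $g$, and the others have size $1$. For each satellite there is a mode that serves it at rate $g$ and all other jobs of the block at rate $1$.

Let $P$ be the downward closure of the convex hull of all modes. Fix a measurable rule that assigns to each $y\in P$ a convex combination of modes dominating it. For a schedule, let $S_B(t)$ be the total share of the modes of block $B$ up to time $t$. Then $\sum_BS_B(t)=t$.

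Suppose a gadget has share $S<1$. Its anchor is unfinished. If $c$ satellites are complete, then $c\le S(c+g-1)$, so their weight is at most $S/(2g(1-S))$. The completed weight of the gadget is therefore
$$\text{at most }2S/g\ \text{ if }S\le3/4,\qquad\text{at most }1/2\ \text{ if }S<1.\tag{6}$$
In particular, no block ever has more completed weight than share.

*The advice.* Running the blocks one after another shows that $\mathrm{OPT}\le n(n+1)/2$.

Some optimal schedule begins with the plain jobs, in order. To see this, suppose a plain job completes at time $C$. Delete its share, compress the rest of the schedule, and run the job first. It gains $C-1$. Only the other jobs completed by time $C$ can be delayed, each by at most $1$, and they weigh at most $C-1$. Repeat this on the remaining instance.

We use such a schedule as the advice. Before time $m$, it does not depend on which satellites are long.

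*The adversary.* Until time $m$, a satellite completes when it reaches service $1$, unless it is the last of its block to do so. In that case it is declared long. Ties are broken arbitrarily. At time $m$, in each gadget that has no long satellite yet, the least-served satellite is declared long.

For a gadget $B$, let $\tau_B=\min\{S_B(m),\omega\}$ and $d_B=(1-2/g)\tau_B$. We claim that its long satellite is unfinished while $S_B<1+d_B$. At share $S$, the least-served satellite has service at most $S(1+(g-1)/g^2)$. This is at most $2S$, and it is less than $1$ if $S\le1/2$. There are two cases.

- If $S=S_B(m)\le1/2$, the long satellite is the least-served one at time $m$. Completing it takes total share at least $S+(g-2S)/g\ge1+d_B$.
- If $S_B(m)>1/2$, the long satellite had service below $1$ at share $1/2$. Completing it takes total share at least $1/2+(g-1)/g\ge1+d_B$.

*Consistency.* At any time $t\ge m$, the unfinished weight of a gadget $B$ is at least $1-S_B(t)+d_B$. For $S_B(t)<1$, this follows from (6), since $S_B(t)\ge\tau_B$ and $d_B\le1/4$. For $1\le S_B(t)<1+d_B$, the long satellite contributes $\omega\ge d_B$. For larger shares the bound is not positive.

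Every block also has unfinished weight at least $1-S_B(t)$ at all times. Let $\Gamma=\sum_B\tau_B$. Summing over the blocks and integrating over $[0,n]$ gives
$$\mathrm{ALG}\ge n^2/2+(n-m)(1-2/g)\Gamma .$$
Since $\mathrm{ALG}\le(1+\varepsilon)n(n+1)/2$, it follows that
$$\limsup_{n\to\infty}\frac\Gamma n\le\frac{\varepsilon}{2(1-2/g)(1-\sqrt{\varepsilon/2})}.\tag{7}$$

*Robustness.* By time $m$ the algorithm has paid at least $\int_0^m(n-t)\,dt=nm-m^2/2$. In the frozen instance $x(m)$, block $B$ can be completed in time $S_B(m)$.

To schedule that instance, first run the gadgets with $S_B(m)\le\omega$, whose lengths total at most $\Gamma$. Then run the remaining $m'\le m+\Gamma/\omega$ blocks, whose lengths total at most $m$. In each part use increasing order of length. When $k$ items of total length $D$ run in this order, their completion times sum to at most $D(k+1)/2$. Hence
$$\mathrm{OPT}(x(m))\le\frac{\Gamma(n+1)}2+m'\Gamma+\frac{m(m'+1)}2 .$$
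By (7), as $n\to\infty$ the right-hand side is at most
$$n^2\Big(\frac{\varepsilon}{2(1-2/g)}+O_g(\varepsilon^{3/2})+o(1)\Big).$$

Now keep the advice, and give each unfinished job a size just above its service at time $m$. The algorithm behaves identically until time $m$. By continuity of $\mathrm{OPT}(\cdot)$, its robustness is at least $(1-2/g)(1-O_g(\sqrt\varepsilon))\sqrt{2/\varepsilon}$. Since $g$ was arbitrary, the theorem follows. ∎

### A.4 SECTION 5

We write $X\lesssim Y$ if $X\le cY$ for a constant $c$ that depends only on $q$.

**Lemma 15.** *For $q>1$, PF is $8q$-competitive for the weighted $\ell_q$ norm.*

*Proof.* Let $B$ be the completion times of PF, and $Z$ those of any schedule. From time $r$ on, PF acts as it would on the remaining instance. It is $8$-competitive for weighted completion time, by Lemma 4 with $\sigma\equiv1$. So
$$\sum_jw_j(B_j-r)^+\le8\sum_{j:B_j>r}w_jZ_j .$$
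Multiply by $q(q-1)r^{q-2}$, integrate over $r>0$, and apply Hölder's inequality:
$$\|B\|^q\le8q\sum_jw_jZ_jB_j^{q-1}\le8q\,\|Z\|\,\|B\|^{q-1}.\qquad∎$$

**Proof of Theorem 12.** Theorem 10 covers $q=1$. Let $q>1$ and $R\ge16$.

*Robustness.* Let $\alpha_0=\sup\{\alpha:\|\min\{C,\alpha\}\|\le R\cdot\mathrm{OPT}\}$, which may be infinite. Every $\alpha>\alpha_0$ is critical. So job $j$ is complete when the advice clock reaches $\min\{C_j,\alpha_0+RB_j\}$, where $B_j$ is its completion time under PF. Real time is at most $1+1/R$ times the advice clock. By Lemma 15,
$$\mathrm{ALG}\le(1+1/R)\big(\|\min\{C,\alpha_0\}\|+R\|B\|\big)\le(R+1)(1+8q)\,\mathrm{OPT}.$$

*Consistency.* Let the advice be optimal, and put $\Phi=\|C\|^q$. No clock value beyond $\max_jC_j$ is critical. If none is critical at all, the algorithm is optimal. Otherwise let $\alpha$ be the supremum of the critical values, and let $Z$ be optimal for $x^A(\alpha)$. Define
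$$V=\|Z\|^q,\qquad K=\|\min\{C,\alpha\}\|^q,\qquad G=\sum_jw_j\min\{C_j,\alpha\}\,C_j^{q-1}.$$
By continuity, $V\le K/R^q$.

For $\delta\le1$, delaying every job $j$ by at most $\delta\min\{C_j,\alpha\}$ raises $\Phi$ by at most $c_0\delta G$, where $c_0=q2^{q-1}$. The algorithm causes such delays with $\delta=1/R$, so
$$\mathrm{ALG}^q\le\Phi+c_0G/R.\tag{8}$$
We bound $G$ by three rearrangements, none of which can improve on the optimal advice.

*Step 1: replacing the prefix.* The advice after $\alpha$ completes $p-x^A(\alpha)$, with $q$-th power of the cost equal to $\sum_jw_j((C_j-\alpha)^+)^q\le\Phi-G$. Lemma 2 gives
$$\Phi^{1/(q+1)}\le V^{1/(q+1)}+(\Phi-G)^{1/(q+1)}.$$
By concavity of $z^{1/(q+1)}$, this implies
$$G/\Phi\le(q+1)\,(V/\Phi)^{1/(q+1)}.\tag{9}$$

*Step 2: jobs completed by $\alpha$.* Suppose these jobs contribute at least $K/2$ to $K$. Let $\gamma=16/R\le1$. Run the advice and $Z$ in the proportion $1:\gamma$ until the advice clock reaches $\alpha$, and then run the advice alone. The delays cost at most $c_0\gamma G$.

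A job with $C_j\le\alpha$ and $Z_j\le4C_j/R$ now completes by time $(1+\gamma)Z_j/\gamma\le C_j/2$. The jobs with $C_j\le\alpha$ and $Z_j>4C_j/R$ contribute at most $(R/4)^qV\le K/4$ to $K$. So the saving is at least $K/8$, and optimality forces
$$K\lesssim G/R.\tag{10}$$

*Step 3: jobs unfinished at $\alpha$.* For $h=1,2,4,\dots$, let $W_h$ be the weight of the jobs with $h\alpha<C_j\le2h\alpha$. Put $G_h=W_h\alpha^qh^{q-1}$, so that $G_h\le G$.

Fix $h$ with $W_h>0$, and let $0<\delta\le1/2$. Run $Z$ for time $\delta\alpha$. Then run the pieces $[\alpha,2h\alpha]$, $[0,\alpha]$ and $[2h\alpha,\infty)$ of the advice, in this order. There are three kinds of job.

- If $C_j>2h\alpha$, the job is delayed by at most $\delta\alpha$.
- If $\alpha<C_j\le2h\alpha$ and $Z_j\le\delta\alpha$, it completes by $C_j-\alpha/2$. This saves at least $w_j\alpha C_j^{q-1}/2$.
- Every other job completes by $(3h/\delta)Z_j$. Indeed, either $Z_j>\delta\alpha$ and it completes by $3h\alpha$, or $C_j\le\alpha$ and it completes by $Z_j$.

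For jobs of the third kind, count the whole old cost as a saving and the whole new cost as a loss. Then every job counted in $W_h$ saves at least $w_j\alpha^qh^{q-1}/2$. Optimality gives
$$G_h/2\le c_0\delta G+(3h/\delta)^qV .$$
The choice $\delta=G_h/(4c_0G)\le1/2$ yields $G_h^{q+1}\lesssim h^qVG^q$. Equivalently,
$$W_h\alpha^q\lesssim(VG^q)^{1/(q+1)}\,h^{(q+1-q^2)/(q+1)}.$$

Use this bound for $h\le R^q$, and use $W_h\alpha^q\le Gh^{1-q}$ for $h>R^q$. If Step 2 does not apply, then $K\le2\sum_hW_h\alpha^q$. With $V\le K/R^q$, we obtain
$$K\lesssim\Big(\frac{KG^q}{R^q}\Big)^{1/(q+1)}\Sigma+GR^{q-q^2},\qquad\text{where }\ \Sigma=\sum_{\text{dyadic }h\le R^q}h^{(q+1-q^2)/(q+1)}.$$
Whichever of the two terms is larger, it follows that
$$K\lesssim\frac GR\,\Sigma^{(q+1)/q}+GR^{q-q^2}.\tag{11}$$

*Combining the steps.* The sum $\Sigma$ is $O(R^{q(q+1-q^2)/(q+1)})$ for $q<\varphi$, is $O(\log R)$ for $q=\varphi$, and is $O(1)$ for $q>\varphi$. So (10) and (11) both give $K\lesssim MG$, where
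$$M=\begin{cases}R^{q-q^2}&q<\varphi,\\ R^{-1}(\log R)^{(q+1)/q}&q=\varphi,\\ R^{-1}&q>\varphi.\end{cases}$$
Then $V\lesssim MG/R^q$, and (9) gives $G/\Phi\lesssim M^{1/q}/R$. By (8), the consistency is $1+O(M^{1/q}/R^2)$.

This is $1+O(R^{-(q+1)})$ for $q<\varphi$ and $1+O(R^{-(2+1/q)})$ for $q>\varphi$. For $q=\varphi$ it is $1+O(R^{-(q+1)}\log R)$. The robustness is $O(R)$, and solving for $R$ proves the theorem. ∎

**Proof of Theorem 13.** Let $R=\varepsilon^{-\theta(q)}$, $d=c_1\varepsilon$ and $\mu=2Rd$, where the constant $c_1=c_1(q)$ is fixed below. For small $\varepsilon$ we have $\mu\le1/2$.

*The environment.* Job $0$ is the light job of Lemma 14. Jobs $1$ and $2$ have weight $1$. Job $3$ has size $\mu/R=2d$ and weight $\Lambda=1/(2R\mu^{q-1})$. The polytope is
$$P=\{y\ge0:\ y_0+y_1+y_2+(y_3-1/R)^+\le1\}.$$
Thus job $3$ has a private processor of speed $1/R$, and it may also use the common machine.

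*Two instances with optimal advice.* Let $(p_1,p_2)$ be $(1,2)$ or $(2,1)$. The advice runs the light, short and long jobs in this order, and leaves job $3$ on its private processor. The $q$-th power of its cost is $\Phi=\Phi_0+\Lambda\mu^q$, and $1\le\Phi\lesssim1$.

Consider any schedule, and let $\tau$ and $e$ be the machine time that the long job and job $3$ receive during $[0,\mu]$. Job $3$ completes no earlier than $\mu-Re$. By convexity it costs at least
$$\Lambda\mu^q-q\Lambda\mu^{q-1}Re=\Lambda\mu^q-qe/2 .$$
By Lemma 14, the $q$-th power of the total cost is at least $\Phi+(\tau+e)/2$. So the advice is optimal. Since $\tau+e\le1$, the ratio of the schedule is at least $1+c_2(\tau+e)$, where $c_2>0$ depends only on $q$.

*Consistency.* The two instances are indistinguishable until time $\mu/2$. Let $X$ be the machine time that the algorithm gives to jobs $1$, $2$ and $3$ by then. Adding the two consistency constraints gives $\mathbb E X\le2\varepsilon/c_2$. With $c_1=4/c_2$, Markov's inequality shows that $X<d$ with probability at least $1/2$.

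*Robustness.* Now let $p_1=p_2=d$, and keep either advice. For every outcome of the random choices with $X<d$, the algorithm behaves as before until time $\mu/2$. At that time jobs $1$ and $2$ have service below $d$, and job $3$ has service below $2d$. All three are unfinished, so
$$\mathbb E\,\mathrm{ALG}\ge(2+\Lambda)^{1/q}\mu/4 .$$
Running these three jobs first gives
$$\mathrm{OPT}^q\le(2+\Lambda)(4d)^q+w_0(\mu+4d)^q\lesssim(2+\Lambda+R^{q+1}\varepsilon)\,d^q .$$
If $\theta(q)=1/(q+1)$, then $R^{q+1}\varepsilon=1$. If $\theta(q)=q/(2q+1)$, then $R^{q+1}\varepsilon=R^{-q}\varepsilon^{1-q}\lesssim\Lambda$. In both cases $\mathrm{OPT}\lesssim(2+\Lambda)^{1/q}d$. The ratio is therefore $\Omega(\mu/d)=\Omega(\varepsilon^{-\theta(q)})$. ∎
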